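# Wake-Ups Versus Channel Load in Conflict-Free Scheduling of Self-Triggered Control Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $s$ self-triggered control loops that share a loss-free slotted channel and whose sensors cannot be reached while asleep. After each sample, a loop names a window of slots in which it needs the next one. Sensors that always listen can be served whenever these windows have load at most one. We quantify what sleeping costs, for a deterministic central manager with a free downlink, counting wake-ups per sample in the worst case. With $r$ wake-ups, the largest load that can be guaranteed is within absolute constant factors of $1/\log^{(r)}s$, provided this $r$-fold logarithm is at least one. Every load $1-\varepsilon<1$ can be guaranteed with $\log^*s+O(\varepsilon^{-1}\log(2/\varepsilon))$ wake-ups. Conversely, $\log^*s-4$ wake-ups are necessary if $\varepsilon\le1/2$, and $1/(9\varepsilon)$ are necessary if $s\ge2/\varepsilon$. The schedulers are explicit and use no plant model. The lower bounds in $s$ hold already for disturbed scalar integrators under self-triggered model predictive control with a factor-two timing tolerance.

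## I. Introduction

A self-triggered controller decides at each sample when it needs the next one [2], [3]. Two benefits are commonly expected from this in wireless control. Transmissions can be scheduled without conflicts, and sensors can sleep between them. The two benefits work against each other. A sleeping sensor cannot take a slot that unexpectedly becomes free, and it cannot be told that a more urgent loop needs its own slot. This paper asks how much bandwidth is lost in this way, and how much listening is needed to recover it.

Our starting point is the architecture of Henriksson, Quevedo, Peters, Sandberg and Johansson [1]. A model predictive controller (MPC) chooses each input together with the next sampling time, and a network manager books that slot irrevocably. Feasibility is ensured by letting every loop hold a periodic pattern with a common period $p\ge s$. Only the interval $p$ is then guaranteed to be available, and an urgent loop may find its preferred slots taken.

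We let each loop specify a window of acceptable sampling times and require every window to be met. The *load* is the largest number of windows contained in a time interval, per slot of that interval. No schedule exists above load one. The main contribution consists of two results on deterministic managers, with a loss-free channel and no charge for downlink messages.

- With at most $r$ wake-ups per sample, the best guaranteed load is $\Theta(1/\log^{(r)}s)$ whenever $\log^{(r)}s\ge1$. Irrevocable booking ($r=1$) therefore loses a factor of order $\log s$. One further wake-up reduces this to $\log\log s$.
- Any fixed fraction of the capacity below one can be used by sleeping sensors. Load $1-\varepsilon$ is guaranteed with $\log^*s+O(\varepsilon^{-1}\log(2/\varepsilon))$ wake-ups. For $\varepsilon\le1/2$ and $s\ge2/\varepsilon$, the first term is necessary up to an additive constant, and the second up to a factor $O(\log(2/\varepsilon))$.

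Protocols that turn self-triggering decisions into reservations are developed in [4]–[6]. In scheduling theory, unit jobs whose slots are fixed on arrival have been studied for throughput [7]. Irrevocable assignment is known to cost a logarithmic factor in online load balancing [8]. Our case $r=1$ is a relative of that result, and the first step of our lower bound adapts its halving argument.

The closest work is that of Bender, Farach-Colton, Fekete, Fineman and Gilbert [9]. Given a sufficiently large constant slack, they maintain a schedule of $n$ unit jobs by moving $O(\log^*n)$ jobs per insertion or deletion. Reallocation with small slack is studied in [10]. In these models a job may be moved at any moment, also to an earlier slot, which is impossible for a sleeping sensor. From [9] we borrow dyadic alignment, priority for short windows and the trimming of long windows. Tower-type decay over successive attempts also appears in parallel load balancing [11]. Our other tools are the stopping argument of John and Nirenberg [12] and the van der Corput sequence [13]. To our knowledge, the trade-off for $r\ge2$ and the guarantee at nearly full load are new.

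Section II defines the model. Section III treats managers with few wake-ups, and Section IV treats nearly full load and stability. Section V gives the lower bounds, which Section VI applies to the controller of [1]. Section VII concludes. The longer proofs are in the Appendix.

## II. Networked Control Architecture With Sleeping Sensors

There are $s\ge2$ loops. Slot $k\ge1$ is identified with the time interval $(k-1,k]$ and carries at most one transmission.

At time $k=0$, and at every time $k$ at which its sensor has just transmitted, a loop issues a *request*. This is a window $(a,d]$ with integers $k\le a<d$. We call $d$ the deadline and write $w=d-a$. The request is *served* when the sensor transmits inside the window, and is *pending* until then. Windows may depend in any causal way on states, disturbances and earlier scheduling decisions.

When a request is issued, the manager gives the sensor a future slot in which to wake up. The sensor cannot be reached before that slot. On waking, it is told either to transmit or to sleep until a specified later slot. Any number of sensors may listen in the same slot. The manager is deterministic and knows all samples and requests received so far.

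**Definition 1.** The *load* of a family of requests is
$$\sup_I\frac{\#\{\text{requests whose window is contained in }I\}}{|I|},$$
where $I$ ranges over bounded time intervals of positive length.

In a family of load at most $\delta$, every window has length at least $1/\delta$.

**Definition 2.** An *$r$-manager* wakes a sensor at most $r$ times per request, including the slot in which it transmits. It *sustains load $\rho$* if, in every run, no window closes unserved as long as the requests issued so far have load at most $\rho$.

**Remark 1.** Without a limit on wake-ups, earliest-deadline-first scheduling sustains load one [14]. The booking mechanism of [1] corresponds to $r=1$.

Logarithms written $\log$ are to base two. Put $\exp_0(y)=y$ and $\exp_{r+1}(y)=2^{\exp_r(y)}$. Let $\log^{(r)}$ be the inverse of $\exp_r$, and let $\log^*s=\min\{r:\exp_r(1)\ge s\}$. A *dyadic interval* has the form $(n2^m,(n+1)2^m]$ with integers $n,m\ge0$.

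When analyzing our algorithms, we may assume that the whole run has load at most $\rho$. Indeed, deleting all requests from the first violation onward changes no earlier decision. We may also limit the window lengths.

**Lemma 1 (Trimming).** *Let $\eta>0$ and $L=\lceil s/\eta\rceil$. Suppose that the manager replaces each window $(a,d]$ longer than $2L$ by $(a+L,a+2L]$ and serves it only there. Then the load increases by at most $\eta$.*

*Proof.* A loop served in $(a+L,a+2L]$ issues all its later requests after time $a+L$. Its trimmed windows are therefore disjoint. Hence an interval $I$ contains at most $s|I|/L$ trimmed windows. ∎

## III. Scheduling With Few Wake-Ups

### A. A Single Attempt

Divide time into blocks $(n\Delta,(n+1)\Delta]$, each containing $b$ available slots. Suppose that every request has been given a *target* $J$ inside its window, which is a dyadic interval in units of blocks. The request must be handed to the algorithm before its target begins.

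**Algorithm 1 (One attempt).**

1. Send the $i$-th request with target $J$ to the $i$-th block after the midpoint of $J$.
2. Each block keeps the $b$ requests with the shortest targets among those sent to it so far, breaking ties by arrival. A newly kept request receives a free slot of the block, or the slot of the request it displaces.
3. A request that is not kept is *rejected*. Its sensor learns this immediately or, if it was displaced, on waking in its former slot. Kept requests transmit in their slots.

Each request uses at most one wake-up. Starting at the midpoint prevents many different scales from accumulating in the same blocks.

**Lemma 2.** *Suppose that the requests have load at most $\delta$, that every target satisfies $|J|\ge w/M$, and that $4M\delta\Delta\le1$. Then Step 1 stays inside $J$, and the rejected requests have load at most $2^{-b}$.*

*Proof.* See Appendix A. ∎

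### B. Repeated Attempts

Rejected requests are exponentially sparse. A second attempt can therefore use exponentially larger blocks, and so on.

**Lemma 3.** *Let $G\ge1$ be an integer. Consider requests of load at most $\delta$, each handed over by time $d-w/G$, and suppose that*
$$b_1:=\left\lfloor\frac1{64G^2\delta}\right\rfloor\ge20+4\log G.$$
*There is a scheduler that uses only slots divisible by $G$ and at most $r$ wake-ups per request, and whose unserved requests have load at most $\exp_r(b_1/2)^{-2}$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *Let $r\ge1$ and $y=\log^{(r)}s\ge1$. Then some $r$-manager sustains load $\rho=2^{-12}/y$.*

*Proof.* Trim with $\eta=\rho$. The load is then at most $2\rho$, and all windows have length at most $4s/\rho=2^{14}ys$.

Apply Lemma 3 with $G=1$ and $\delta=2\rho$, so that $b_1=\lfloor32y\rfloor$. We have $\exp_r(b_1/2)\ge s$ and $\exp_r(b_1/2)\ge2^{15y}>2^{14}y$. The unserved requests thus have load less than the reciprocal of the largest window length, so there are none. ∎

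## IV. Extension to Nearly Full Load

Close to load one, almost no slot may be wasted, so we must approximate earliest-deadline-first scheduling. We first do this at a cost that is logarithmic in the window length. We then shorten almost all long windows, and leave the exceptions to Lemma 3.

Fix $0<\varepsilon<1$. Let $H=2^h$ be the least power of two with $H\ge\max\{64,6/\varepsilon\}$, and put
$$\kappa=192H,\qquad G=2H^2.$$

### A. Listening Patterns

**Definition 3.** For $1\le k\le d$, the *cell* $C_d(k)$ is the largest dyadic interval $C$ containing slot $k$ such that $\kappa(|C|-1)\le d-\max C$.

This condition passes to dyadic subintervals. Hence the cells for deadline $d$ partition $(0,d]$. Moreover, $C_d(k)\subseteq C_{d'}(k)$ for $d\le d'$, and
$$\frac{d-k+1}{4\kappa}\le|C_d(k)|\le1+\frac{d-k}{\kappa}.\tag{1}$$
The lower bound holds because the parent of $C=C_d(k)$ violates the condition, which gives $(\kappa+1)(2|C|-1)\ge d-k+1$.

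A request will *take part* in consecutive cells for its deadline, starting with the first cell contained in its window. It counts as taking part throughout a cell, even if it succeeds before the cell ends. It wakes at most twice per cell: in the first slot, and in one *trial* slot that is announced then.

Trials are placed as follows. Let $\Delta$ be a power of two that is no larger than any cell in use. The positive multiples of $\Delta$ are called *rounds*. A request in cell $C$ has *weight* $\Delta/|C|$, and a *colour* that is fixed during the cell. Order the requests by deadline, with a fixed rule for ties. For $n=\sum_i n_i2^i$ in binary, let $\varphi(n)=\sum_i n_i2^{-i-1}$.

When a request starts a cell $C$, let $o$ be the total weight of the current participants of its colour that come later in the order. Its trial is the round $\tau\in C$ for which
$$\varphi(\tau/\Delta-1)\in[o,\ o+\Delta/|C|)\pmod 1.\tag{2}$$
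There is exactly one such round, since over $C$ the left side runs through an equally spaced grid modulo one with spacing $\Delta/|C|$.

**Lemma 4.**

*(a) In any round, consider participants that are consecutive in the order within one colour. The number of them with a trial in that round differs from their total weight by less than one.*

*(b) Let the requests have load at most $\rho\le1$, and let $t\le d$. Suppose that $t=0$, or that the participants at slot $t$ with deadline at most $d$ satisfy $\sum1/|C|<1$. Then at most $(\rho+3/\kappa)(d-t)$ requests with deadline at most $d$ either take part after $t$ or have their window in $(t,d]$.*

*Proof.* See Appendix C. ∎

### B. Serving Short Windows

**Algorithm 2.** Use $\Delta=1$ and a single colour.

1. Each request takes part in successive cells until it is served.
2. In each slot not divisible by $G$, serve the first request in the order among those with a trial in that slot.

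**Lemma 5.** *At load at most $1-1/H$, Algorithm 2 serves every request, using at most $8\kappa(1+\ln w)$ wake-ups for a window of length $w$.*

*Proof.* See Appendix D. ∎

### C. Shortening Long Windows

Call a request *long* if $w\ge H^{14}$, and *short* otherwise. Put
$$\Delta=H^9,\qquad c=(1-2/H)\Delta,\qquad\Gamma=(8h+1)(2h+1).$$
Note that $2\Gamma\le\Delta/H$.

Every long request carries a *credit*, initially zero, which measures the opportunities it has slept through. Its *class* is $\min\{8h,\lfloor\text{credit}/2\rfloor\}$. Its colour is the pair formed by its class and $\lfloor\log w\rfloor\bmod(2h+1)$. There are $\Gamma$ colours.

**Algorithm 3.**

1. Pass short requests to Algorithm 2 at once. They enter the following steps only for bookkeeping.
2. A long request takes part in the cells contained in $(a,\,d-w/H^2]$, until it is selected.
3. The *candidates* in round $\tau$ are the long requests with a trial at $\tau$ and the short requests with $a<\tau$ that have not yet been selected. Select the first $c$ candidates in the order, or all of them if there are fewer.
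4. Pass a long request selected in round $\tau$ to Algorithm 2, with the new window $(\tau,\tau+H\Delta]$.
5. Let $U_d(\tau)$ be the number of short candidates plus the total weight of the long participants, counting only deadlines at most $d$. Call $\tau$ *light for $d$* if $U_d(\tau)\le c-\Gamma$. When a long request completes a cell unselected, increase its credit by the fraction of the cell's rounds that were light for its deadline.
6. A long request that is not selected at its last trial is *deferred*.

Each new window lies inside the original one, because $H\Delta\le w/H^2$.

**Lemma 6.** *Suppose that the input to Algorithm 3 has load at most $1-5/H$. Then the requests passed to Algorithm 2 have load at most $1-1/H$, and the deferred requests have load at most $H^{-7}$.*

*Proof.* See Appendix E. ∎

**Theorem 2.** *There is an absolute constant $C_0$ such that, for all $s\ge2$ and $0<\varepsilon<1$, load $1-\varepsilon$ is sustained by an $r$-manager with*
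$$r\le\log^*s+\frac{C_0}{\varepsilon}\log\frac2\varepsilon.$$

*Proof.* Trim with $\eta=1/H$. The load is then at most $1-5/H$, and all windows have length at most $2sH$. Run Algorithms 2 and 3. By Lemmas 5 and 6, every request that is not deferred is served.

Hand the deferred requests to the scheduler of Lemma 3, with $\delta=H^{-7}$ and $\log^*s$ attempts. They arrive by time $d-w/H^2$, and Algorithm 2 leaves the required slots free. Here $b_1=H^3/256\ge16H$, so the hypothesis of Lemma 3 holds. The number $\exp_{\log^*s}(b_1/2)$ is at least $s$ and larger than $2H$. The unserved requests thus have load less than $1/(2sH)$, so there are none.

By (1), a request takes part in at most $4\kappa\ln H^2$ cells of Algorithm 3. Algorithm 2 sees only windows shorter than $H^{14}$. Together they use $O(H\log H)$ wake-ups per request, and $H\le64/\varepsilon$. ∎

### D. Stability

The load condition can be enforced on-line. Consider undisturbed processes
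$$x_\ell(k+1)=A_\ell x_\ell(k)+B_\ell u_\ell(k)$$
with inputs held between samples, weights $Q_\ell,R_\ell>0$ and functions $V_\ell\ge0$. Call an input $u$ and a window $W$ *safe* at time $k$ if, for all $k+i\in W$,
$$V_\ell(x_\ell(k+i))+\sum_{l=0}^{i-1}\left(\|x_\ell(k+l)\|_{Q_\ell}^2+\|u\|_{R_\ell}^2\right)\le V_\ell(x_\ell(k)).\tag{3}$$

**Corollary 1.** *Suppose that in every state loop $\ell$ has an input that is safe with the default window $(k+q_\ell,k+2q_\ell]$, and that $\rho_0=\sum_\ell1/q_\ell\le\rho$. Let the loops choose any safe pairs, subject to the non-default requests having load at most $\rho-\rho_0$. Use a manager that sustains load $\rho$.*

*Then a permitted choice always exists, all transmissions are conflict free, the infinite-horizon cost of loop $\ell$ is at most $V_\ell(x_\ell(0))$, and $x_\ell(k)\to0$.*

*Proof.* The default is always permitted. The default windows of one loop are disjoint, so all default windows together have load at most $\rho_0$. Hence every request is served. Summing (3) gives the cost bound, and convergence follows from $Q_\ell>0$. ∎

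No common period is needed here, and individual loops may be guaranteed intervals much shorter than $s$. In return, the loops must tolerate uncertainty in their sampling times.

## V. Analysis of the Necessary Wake-Ups

Say that a request issued at time $k$ has *size* $L$ if its window is $(k+L,k+2L]$.

**Theorem 3.** *Let $r\ge1$, $0<\rho\le1$ and $s\ge\exp_r(2^{14}/\rho)$. Then no $r$-manager sustains load $\rho$. This remains true if every request has a size that is a power of two between $16$ and some $L_{\max}(s,\rho)$.*

*Proof.* See Appendix F. ∎

**Theorem 4.** *Let $0<\varepsilon<1$ and $s\ge2/\varepsilon$. Every $r$-manager that sustains load $1-\varepsilon$ has $r\ge1/(9\varepsilon)$.*

*Proof.* See Appendix G. ∎

Let $\rho^*(s,r)$ be the supremum of the loads $\rho\le1$ sustained by $r$-managers. Let $r^*(s,\rho)$ be the least $r$ with which load $\rho$ can be sustained.

**Corollary 2.** *If $r\ge1$ and $\log^{(r)}s\ge1$, then*
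$$\frac{2^{-12}}{\log^{(r)}s}\le\rho^*(s,r)\le\frac{2^{14}}{\log^{(r)}s}.$$
*If $0<\varepsilon\le1/2$ and $s\ge2/\varepsilon$, then*
$$\max\left\{\log^*s-4,\ \frac1{9\varepsilon}\right\}\le r^*(s,1-\varepsilon)\le\log^*s+\frac{C_0}\varepsilon\log\frac2\varepsilon.$$
*The condition $s\ge2/\varepsilon$ is needed only for the bound $1/(9\varepsilon)$.*

*Proof.* Combine Theorems 1–4. If a load $\rho\ge1/2$ is sustained, Theorem 3 gives $s<\exp_r(2^{15})\le\exp_{r+4}(1)$. ∎

## VI. An Integrator Example

The requests used in Theorem 3 can be produced by the controller of [1]. Let each process be $x(k+1)=x(k)+u(k)+\omega(k)$, with $Q=R=1$ and sampling weight $\alpha>0$. The controller chooses $i\in\{16,32,\dots,p\}$, where $p=2L_{\max}$, to minimize $\alpha/i+P^{(i)}x^2$. Here
$$P^{(i)}=\min_v\left\{\sum_{l=0}^{i-1}\big((1+lv)^2+v^2\big)+P^{(p)}(1+iv)^2\right\},$$
and $P^{(p)}>0$ solves the Riccati equation of [1]. We allow the manager to use any slot of $(k+i/2,k+i]$.

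Keeping only the terms $(1+lv)^2$ gives $P^{(i)}\ge i-\frac{3i(i-1)}{2(2i-1)}\ge i/4$. Choosing $v=-1/i$ gives $P^{(i)}\le i/3+1$. For $i\ge16$, it follows that
$$P^{(2i)}>P^{(i)},\qquad2P^{(4i)}-3P^{(2i)}+P^{(i)}\ge i/4-3>0.$$
The controller prefers $i$ to $2i$ exactly when $x^2>\alpha/\big(2i(P^{(2i)}-P^{(i)})\big)$. By the inequalities above, these thresholds strictly decrease with $i$. Hence every admissible $i$ is the unique minimizer for some $x$.

The manager's decision for slot $k$ is determined by earlier data. The disturbance $\omega(k-1)$ can therefore set the state of the transmitting loop to any desired value. Thus, under the hypothesis of Theorem 3, every $r$-manager misses a window for some initial states and disturbances whose requests have load at most $\rho$. This holds even if the manager knows the plant and the control law.

## VII. Conclusions

For deterministic central scheduling of sleeping sensors, we have determined the sustainable load with $r$ wake-ups up to absolute constants, in the range $\log^{(r)}s\ge1$. At any fixed load in $[1/2,1)$, the required number of wake-ups is $\log^*s+O(1)$.

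The constants are crude, so the results describe scaling and are not tuned design rules. The bounds concern the worst request and do not charge for downlink messages. A factor $\log(2/\varepsilon)$ remains between the upper and lower bounds near full load. Closing this gap and allowing packet losses are left open.

## Appendix

### A. Proof of Lemma 2

If a target lies in an interval $I$, its window lies in the concentric interval of length $2M|I|$. Therefore
$$\#\{\text{requests with }J\subseteq I\}\le2M\delta|I|\le\frac{|I|}{2\Delta}.\tag{4}$$
Write $\langle J\rangle=|J|/\Delta$ for the number of blocks in $J$. By (4), the number $n_J$ of requests with target $J$ is at most $\langle J\rangle/2$. Hence Step 1 stays inside $J$.

For $n_J>0$, let $E_J$ be the smallest dyadic interval of blocks that starts at the midpoint of $J$ and has at least $n_J$ blocks. Then $E_J\subseteq J$ and $\langle E_J\rangle<2n_J$. We claim that every dyadic interval of blocks $K$ satisfies
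$$\sum_{J:\,E_J\subseteq K}\langle E_J\rangle\le2\langle K\rangle.\tag{5}$$
By (4), the terms with $J\subseteq K$ contribute at most $\langle K\rangle$. In any other term $K$ is a proper subinterval of $J$, and so starts at the midpoint of $J$. Distinct dyadic intervals have distinct midpoints, so there is at most one such term. This proves (5).

Fix $I$ and keep only the sets $E_J$ with $J\subseteq I$. Let $N(\beta)$ count those containing block $\beta$, and let $m_t$ be the number of blocks with $N\ge t$. Arrange the sets in generations by repeatedly removing the maximal ones, one copy at a time. Generation $t$ consists of disjoint intervals with union $\{N\ge t\}$. Applying (5) to each of them gives
$$S_t:=\sum_{t'\ge t}m_{t'}\le2m_t.$$
Thus $S_{t+1}=S_t-m_t\le S_t/2$.

In any block, requests with $J\subseteq I$ have priority over all others, because the targets containing a block are nested. Each target sends at most one request to the block. The number of rejected requests with $J\subseteq I$ is therefore at most
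$$\sum_\beta(N(\beta)-b)^+=S_{b+1}\le2^{-b}S_1\le2^{-b}|I|,$$
where the last step uses (4). This count includes every rejected request whose window lies in $I$. ∎

### B. Proof of Lemma 3

Put $\delta_1=\delta$ and define
$$b_j=\left\lfloor\frac1{16\cdot4^jG^2\delta_j}\right\rfloor,\qquad\delta_{j+1}=2^{-b_j},\qquad\Delta_j=2^jGb_j.$$
The inequality $b_j\ge16+4j+4\log G$ holds for $j=1$. If it holds for $j$, then $2^{b_j/2}\ge256\cdot4^jG^2$, so
$$b_{j+1}\ge2\cdot2^{b_j/2}\ge b_j+4.$$
It therefore holds for all $j$, and $\delta_{r+1}\le\exp_r(b_1/2)^{-2}$.

Attempt $j$ runs Algorithm 1 on the requests rejected in all earlier attempts. It uses blocks of length $\Delta_j$ and the slots congruent to $2^{j-1}G$ modulo $2^jG$. Each block has $b_j$ such slots, and different attempts use disjoint slots. The target is chosen inside
$$\left(d-2^{1-j}w/G,\ d-2^{-j}w/G\right].\tag{6}$$
These intervals are consecutive in $j$, so a rejection is known before the next target begins.

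Suppose inductively that the requests entering attempt $j$ have load at most $\delta_j$. Then $w\ge1/\delta_j$, so (6) has length at least $16\Delta_j$. It therefore contains a dyadic interval of blocks of at least a quarter of its length, which we take as the target. Lemma 2 applies with $M=2^{j+2}G$, because $4M\delta_j\Delta_j\le1$. The rejected requests have load at most $\delta_{j+1}$, which completes the induction. ∎

### C. Proof of Lemma 4

(a) Consider a participant with cell $C$. If the cell of a later request meets $C$, it contains $C$. The set of later participants of the same colour is therefore constant throughout $C$.

Consequently, in every round, the intervals $[o,o+\Delta/|C|)$ of the participants of one colour are laid end to end. Those of a consecutive set form one half-open interval, whose length $v$ is their total weight. Such an interval contains $\lfloor v\rfloor$ or $\lceil v\rceil$ points of any residue class modulo one. The claim follows from (2).

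(b) The case $t=0$ follows from the load bound. Otherwise put $n=d-t$, and consider only requests with deadline at most $d$.

The participants at $t$ have $|C|\ge2$, so (1) gives $|C|\le2(|C|-1)\le2n/\kappa$. Since $\sum1/|C|<1$, there are at most $2n/\kappa$ of them.

If a request takes part after $t$ but not at $t$, then the first slot of its cell containing $t$ is at most $a$. By (1), $a\ge t-n/\kappa$. Hence all remaining requests to be counted have windows in $(t-n/\kappa,d]$. They number at most $\rho n+n/\kappa$. ∎

### D. Proof of Lemma 5

Suppose that a request with deadline $d$ is missed. It takes part at slot $d$ with weight one. Let $t<d$ be the last slot at which the participants with deadline at most $d$ have total weight less than one, or let $t=0$ if there is none. Put $n=d-t$.

By Lemma 4(a), every slot of $(t,d]$ not divisible by $G$ serves a request with deadline at most $d$. Fewer than $n/G+1$ of these slots are divisible by $G$. Including the missed request, more than $(1-1/G)n$ requests with deadline at most $d$ take part after $t$. Lemma 4(b) bounds their number by $(1-1/H+3/\kappa)n$. This is a contradiction, since $1/G+3/\kappa<1/H$.

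By (1), the number of cells in a window is at most
$$\sum_{k=a+1}^d\frac1{|C_d(k)|}\le4\kappa(1+\ln w).$$
Each cell costs at most two wake-ups. ∎

### E. Proof of Lemma 6

By Lemma 4(a), the number of candidates with deadline at most $d$ differs from $U_d(\tau)$ by less than $\Gamma$. Regard time $0$ as a light round. We use two facts.

**(F1)** A round that is not light for $d$ selects at least $c-2\Gamma\ge(1-3/H)\Delta$ requests with deadline at most $d$, and hence at most $\Delta/H$ others.

**(F2)** A round $t\le d$ that is light for $d$ selects all candidates with deadline at most $d$. Moreover, at most $(1-4/H)(d-t)$ requests with deadline at most $d$ are either long and take part after $t$, or short and still unselected after round $t$.

The count in (F2) follows from Lemma 4(b). Indeed, $U_d(t)<\Delta$, and the short requests concerned have $a\ge t$.

*Step 1: the load passed to Algorithm 2.* Let $I=(x,d]$. If $I$ contains no new window from Step 4 of the algorithm, the bound is inherited from the input. We may therefore assume $|I|\ge H\Delta$.

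Let $t\le d$ be the last round that is light for $d$. Let $Z$ consist of the requests selected in $(t,d]$ and the short requests with deadline at most $d$ that are unselected at time $d$. By (F1) and (F2),
$$|Z|\le(1-3/H)(d-t).$$
A request passed on with a window in $I$ is either selected in $[x,d]$, or is short and unselected at time $d$.

If $t\ge x$, there are at most $|Z|+c((t-x)/\Delta+1)$ such requests. If $t<x$, they all belong to $Z$. In that case $Z$ also contains the requests selected in $(t,x)$, which by (F1) number at least $(1-3/H)(x-t-\Delta)$. In both cases the number of windows in $I$ is at most
$$(1-2/H)|I|+\Delta\le(1-1/H)|I|.$$

*Step 2: every deferred request earns credit at least $16h$.* Let its cells cover $(a',e']$, where $a'$ and $e'$ are multiples of $\Delta$. The cells are long enough for this by (1), since $w/H^2\ge4\kappa\Delta$. Also by (1),
$$a'\le a+w/\kappa,\qquad d-e'\le2w/H^2.$$

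For $4w/H\le z\le w/2$, the point $d-z$ lies in $[a',e']$. Let $\lambda(z)$ count the rounds in $(d-z,e']$ that are light for $d$, and let $t\le d-z$ be the last light round. By (F1) and (F2),
$$(1-3/H)\big(e'-t-\Delta\lambda(z)\big)\le(1-4/H)(d-t).$$
Rearranging gives $d-e'+\Delta\lambda(z)\ge(d-t)/H\ge z/H$. Therefore $\Delta\lambda(z)\ge z/(2H)$.

By (1), a light round $\tau$ contributes $\Delta/|C_d(\tau)|\ge\kappa\Delta/(2(d-\tau))$ to the credit. Since $1/(d-\tau)=\int_{d-\tau}^\infty z^{-2}\,dz$, the credit at time $e'$ is at least
$$\frac\kappa2\int_{4w/H}^{w/2}\frac{\Delta\lambda(z)}{z^2}\,dz\ge\frac{\kappa}{4H}\ln\frac H8=48(h-3)\ln2\ge16h.$$
The last inequality uses $h\ge6$.

*Step 3: few requests earn that much credit.* Let $I$ contain the window of a deferred request, and choose $m$ with $|I|<2^m\le2|I|$. Let $F$ be the set of long requests with $d\in I$ and $w<2^m$. It includes every long request with window in $I$. Its windows lie in an interval of length $3|I|$. Hence $|F|\le3|I|$, and its members take part in at most $4|I|/\Delta$ rounds altogether.

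Fix a round $\tau$ and a colour. We claim that the participants from $F$ for whose deadline $\tau$ is light are consecutive within that colour. Lightness defines an initial segment of the order, because $U_d(\tau)$ is nondecreasing in $d$. The condition $d\in I$ defines a consecutive set. It remains to show that $w<2^m$ defines an initial segment.

Every participant satisfies $w/H^2\le d-\tau<w$. If two participants of one colour have $\lfloor\log w'\rfloor>\lfloor\log w\rfloor$, these integers differ by at least $2h+1$. Then $w'>H^2w$, and so $d'>d$. This proves the claim.

Let $N_q$ count the members of $F$ whose credit reaches $2q$, and fix $q<8h$. A cell adds at most one to the credit. Each request counted by $N_{q+1}$ therefore earns at least one unit while in class $q$. It follows that the weights of the class-$q$ participants from $F$, summed over their light rounds, total at least $N_{q+1}$.

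Apply Lemma 4(a) in every round to each of the $2h+1$ colours of class $q$. These participants have at least $N_{q+1}-E$ trials in light rounds, where $E=4(2h+1)|I|/\Delta$. By (F2), each such trial ends in selection. A request selected in class $q$ is counted by $N_q$ but not by $N_{q+1}$. Thus
$$N_q-N_{q+1}\ge N_{q+1}-E.$$
Iterating $N_{q+1}\le(N_q+E)/2$ gives
$$N_{8h}\le3H^{-8}|I|+E\le7H^{-8}|I|\le H^{-7}|I|.$$
By Step 2, this bounds the number of deferred requests with window in $I$. ∎

### F. Proof of Theorem 3

Suppose that an $r$-manager sustains load $\rho$. Let $g$ be the least power of two with $g\ge261/\rho$, so that $512\le g<522/\rho$. Put
$$T_1=2^{5g},\qquad T_{j+1}=(8T_j)^{64T_j^2}.$$
Since $\log T_{j+1}^4=256T_j^2\log(8T_j)\le T_j^4$, we have
$$2T_r\le T_r^4\le\exp_r(20g)\le s.$$
Let $L_{\max}\ge gs$ be a power of two.

*The adversary.* It maintains a nonincreasing *scale* $\Lambda\ge g$, a power of two with initial value $\Lambda_0=gT_r$. Loops with index at most $2\Lambda/g$ are *active* and issue *routine* requests of size $\Lambda/32$. The other loops issue requests of size $L_{\max}$. The run ends at time $3\Lambda_0/2<L_{\max}$, so each loop issues at most one request of the latter kind.

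The scale is *settled* when all active loops have pending routine requests of the current size. Each of them then transmits within $\Lambda/16$ slots. An interval $J=(z,z+\Lambda]$ is *armed* if, at time $z-\Lambda/2$, the scale is $\Lambda$ and is settled.

On an armed $J$ the adversary may issue a *batch*. Each loop with index in $(\Lambda/g,2\Lambda/g]$ then issues a request of size $\Lambda/2$ at its next transmission. This creates $\Lambda/g$ windows inside $J$ by time $z-7\Lambda/16$. At that time the scale is always lowered, which makes these loops inactive.

Suppose that the scale is lowered from $\Lambda$ at time $t$, either when it is settled or at the end of a batch. The new scale is settled by time $t+\Lambda/16$. An interval $J'=(z',z'+|J'|]$, whose length is a power of two in $[g,\Lambda/2]$, can therefore be armed if
$$z'-|J'|/2\ge t+\Lambda/16.\tag{7}$$
In particular, every such subinterval of an armed interval can be armed next, with or without a batch in between.

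*The load.* Consider an interval of length $n$. It contains at most $n/g$ windows of size $L_{\max}$. There is at most one batch per scale, and only scales $\Lambda\le2n$ contribute, so it contains at most $4n/g$ batch windows.

A routine window inside the interval has size $L\le n$ and was issued within a fixed range of $2n$ consecutive times. Let $n_L$ of those times have scale $32L$. There are then $64L/g$ active loops, each issuing requests more than $L$ apart. The number of routine windows is therefore at most
$$\sum_{L\le n}\frac{64L}g\left(1+\frac{n_L}L\right)\le\frac{256n}g,$$
where $L$ runs over powers of two. The load is at most $261/g\le\rho$, so the manager must meet every window that closes during the run.

**Claim.** *Let $J=(z,z+|J|]$ be armed, with $|J|\ge gT_j$. The adversary can reach a time $t\ge z$ with a settled scale $\Lambda'\ge|J|/T_j$ at which at least $\Lambda'$ pending requests have used at least $j$ wake-ups. These requests were issued after $J$ was armed and have their windows in $J$.*

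*The case $j=1$.* Define the density of a subinterval $J'$ as the number of first wake-ups booked in $J'$ for the batches issued below, divided by $|J'|$. Start with $J'=J$.

If the current armed interval $J'$ has density at least two, wait until its end. At least $2|J'|$ sensors wake in it and at most $|J'|$ transmit, which proves the claim.

Otherwise, issue a batch on $J'$. Suppose that at least half of its first wake-ups precede $J'$. Lower the scale to $|J'|/(2g)$ and wait until $J'$ begins. These requests cannot yet have been served, so the claim holds.

In the remaining case, the batch increases the density of $J'$ by at least $1/(2g)$. Arm the denser half of $J'$ and repeat. There are at most $4g$ halvings, so the final scale is at least $|J|2^{-4g}/(2g)\ge|J|/T_1$.

*From $j$ to $j+1$.* Write $T=T_j$. Consider the pending requests issued since $J$ was armed that have windows in $J$ and have used at least $j$ wake-ups. The density of a future interval now counts their next wake-ups in it, per slot. These wake-ups cannot be moved before they occur.

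Let $J'$ be the current armed interval, initially $J$, and let $\mu$ be its density. If $\mu\ge2$, waiting until the end of $J'$ proves the claim as before. Otherwise, divide $J'$ into $8T$ equal pieces.

If some piece has density below $\mu-1/(4T)$, another has density at least $\mu+1/(32T^2)$. Arm that piece and repeat.

If no piece does, apply the claim for $j$ to $J'$. This gives a time $t$, a settled scale $\Lambda'\ge|J'|/T$, and at least $\Lambda'$ new pending requests that have used at least $j$ wake-ups. Their next wake-ups lie in $J'$, after $t$. There are two cases.

- At least $\Lambda'/2$ of them wake in $(t,t+\Lambda'/4]$. Lower the scale to $\Lambda'/4$ and wait until $t+\Lambda'/4$. At least $\Lambda'/4$ remain pending after $j+1$ or more wake-ups, which proves the claim.
- At least $\Lambda'/2$ of them wake later. The pieces have length at most $\Lambda'/8$, so those containing these wake-ups start after $t+\Lambda'/8$. They satisfy (7) with $\Lambda=\Lambda'$. In one of them the new requests add density at least $\Lambda'/(2|J'|)\ge1/(2T)$, for a total of at least $\mu+1/(4T)$. Arm that piece and repeat.

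Each repetition divides the length by $8T$ and increases the density by at least $1/(32T^2)$. At most $64T^2$ repetitions occur. All scales are therefore at least $|J|/T_{j+1}\ge g$, and every use of the induction hypothesis has $|J'|\ge gT$. The claim follows.

Finally, $(\Lambda_0/2,3\Lambda_0/2]$ is armed at time zero. The claim for $j=r$ produces a pending request, with window in this interval, that has used all its $r$ wake-ups. It will be missed, a contradiction. ∎

### G. Proof of Theorem 4

The assertion is trivial for $\varepsilon\ge1/9$. Otherwise, put $n=\lfloor(1/\varepsilon-1)/4\rfloor$. Then $8n\le s$ and $(4n+1)\varepsilon\le1$.

Consider the first $2n$ frames of $4n+1$ slots each, grouped into $n$ consecutive pairs. At time zero, $4n$ *slow* loops request the union of all these frames. Another $4n$ *fast* loops request each frame in turn, except for one skipped frame. All further requests, including those of unused loops, have window $(L,2L]$ for an $L$ so large that they cannot violate the load bound.

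The first requests of the slow loops use at most $4nr$ wake-ups in total. At the start of some pair, at most $4r$ of them therefore have their next wake-up booked inside that pair. At the first such pair, the adversary decides to skip its second frame. This is possible because the fast loops have not yet requested that frame.

To bound the load, charge the slow requests to the skipped frame. Each frame then carries $4n$ requests, and any interval containing a request's window contains its frame. The load is at most $4n/(4n+1)\le1-\varepsilon$, so every request must be served.

Each unskipped frame has room for one slow request. At most $4r$ slow sensors can be awake in the skipped frame. Hence $4n\le2n-1+4r$. Since $r$ is an integer,
$$r\ge\frac{n+1}2>\frac{1/\varepsilon-1}8\ge\frac1{9\varepsilon}.\qquad∎$$
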